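# Kant-P: Learning Randomised Kantian Policies in Symmetric Markov Games at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

When copies of one AI system interact, each can ask how it would want all of them to behave. Bharadwaj, Gujar and Narahari showed that their algorithm Kant-Q learns the answer, a simple Kantian equilibrium, among policies under which all agents always take the same action. We extend their theorem to common policies that randomise independently and depend on each agent's own role in the state. Under our algorithm, Kant-P, all tables converge to the optimal one and all greedy policies converge to the same equilibrium, with probability 1. This needs no uniqueness assumption, shared seed or match bit. We also determine the sample complexity. For $N$ agents with a shared state and a fixed number $m$ of actions, learning an $\varepsilon$-equilibrium from a generative model takes

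$$\tilde\Theta\left(\frac{|S|\,N^{(m-1)/2}}{(1-\gamma)^3\varepsilon^2}\right)$$

steps. Anonymous agents attain this rate from their own rewards, using the match bit only in a short final agreement phase. The lower bound holds even for a central learner that chooses every action and sees every reward.

## 1 Introduction

Self-interested learners often settle on outcomes that all of them dislike. Kantian equilibrium (Roemer 2019), like superrationality (Hofstadter 1983), avoids this by judging a behaviour by what happens when everyone adopts it. Bharadwaj, Gujar and Narahari (2026), henceforth BGN, turned this principle into a learning algorithm. Their Kant-Q updates only when a *match bit* reports that all agents chose the same action. Their main theorem says that all tables converge to one limit, whose greedy policy is a pure simple Kantian equilibrium (SKE). Greedy play converges if the optimal action is unique at every state.

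The theorem covers only play that stays on the diagonal. It excludes independent randomisation, and it excludes policies such as tit-for-tat, under which agents in different positions act differently. BGN identify the step from common actions to common policies as their main open direction.

The restriction can be costly. Take an iterated Prisoner's Dilemma in which mutual cooperation pays 3, mutual defection pays 1, and a lone defector gets 9 while the cooperator gets 0. The pure SKE earns 3 per round. Now let both agents toss fair coins until their actions differ, and then play tit-for-tat. Each expects 3.25 per round while tossing and 4.5 per round afterwards.

Two difficulties arise off the diagonal. There is a continuum of common mixed actions, with payoffs that are unknown polynomials of degree $N$. There may also be a continuum of optima, and agents holding different data must select the same one. Our main tool is a fixed list of about $N^{(m-1)/2}$ mixed actions. Suitably weighted samples from this list estimate the outcome of *any* common mixed action, with essentially the variance of sampling it directly. We prove the following.

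- **Convergence to a Kantian policy.** All tables converge with probability 1 to the optimal table over randomised, role-dependent common policies. All greedy policies converge to the same SKE, whether or not it is unique (Theorem 1).
- **A finite-sample guarantee.** The agents agree on an $\varepsilon$-SKE after $\tilde O(K/((1-\gamma)^3\varepsilon^2))$ samples (Theorem 2). Here $K$ is an explicit function of the role sizes, equal to $|S|N^{(m-1)/2}$ in BGN's model.
- **A matching lower bound.** For bounded numbers of actions and roles, this rate is optimal up to logarithms, even for central learners (Theorem 3). In particular, the polylogarithmic dependence on $N$ that BGN obtain for pure policies cannot extend to randomised ones.

## 2 Related Work

**Kantian and symmetric policies.** Istrate (2021) studies mixed Kantian equilibria of known normal-form games. He shows that computing them is NP-hard and that miscoordination between equilibria can be very costly. Our reduction to an MDP over prescriptions is an instance of the common-information approach (Nayyar, Mahajan and Teneketzis 2013). Arabneydi and Mahajan (2014) and Sudhakara and Nayyar (2023) apply that approach to symmetric strategies in known models, and we claim no novelty for the reduction.

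**Sample complexity of MDPs.** Write $H=1/(1-\gamma)$. The tabular minimax rate is $\tilde\Theta(|S||A|H^3/\varepsilon^2)$ (Azar, Munos and Kappen 2013; Sidford et al. 2018). From the first paper we borrow the total-variance argument and the self-loop construction for lower bounds. From the second we borrow variance-reduced monotone value iteration.

These results do not directly give our rate. Treating a fine grid of mixed actions as unrelated actions costs an extra factor $(H/\varepsilon)^{\Theta(m)}$. Treating each vector of action counts as an action costs $N^{m-1}$ in place of $N^{(m-1)/2}$. The minimax bound for linear MDPs (Kitamura et al. 2023) is quadratic in the dimension, which is of order $|S|N^{m-1}$ for count-vector features. Maran et al. (2024) use trigonometric approximation in smooth MDPs. We also use classical trigonometric interpolation, but on cells small enough that variances are preserved.

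## 3 Setting and Algorithm

### 3.1 Symmetric Markov games with roles

There are $N\ge2$ players, actions $A=\{a_1,\dots,a_m\}$ with $m\ge2$, a discount factor $\gamma\in[0,1)$, and a finite set $S$ of *public states*. A public state $s$ has $k_s$ *roles*, with positive sizes $n_{s,1},\dots,n_{s,k_s}$ that sum to $N$. An *assignment* $\rho$ gives each player a role, respecting these sizes. The state of the game is $(s,\rho)$, and player $i$ observes $s$ and $\rho(i)$. In the iterated Prisoner's Dilemma, for example, $s$ is the number of defections in the last round, and a player's role is its own last action.

Given the history and the joint action $\mathbf b$, the next state has law $P(\cdot\mid s,\rho,\mathbf b)$. Player $i$'s reward lies in $[0,1]$ and has mean $r^i(s,\rho,\mathbf b)$. The game is *symmetric* if, for every permutation $\sigma$ of the players,

$$r^{\sigma(i)}(s,\rho,\mathbf b)=r^i(s,\rho\circ\sigma,\mathbf b\circ\sigma),$$

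$$P(s',\rho'\mid s,\rho,\mathbf b)=P(s',\rho'\circ\sigma\mid s,\rho\circ\sigma,\mathbf b\circ\sigma).$$

If every public state has one role, we drop the second condition. This case is exactly BGN's model, with rewards rescaled to $[0,1]$.

We use the notation

$$q_s=(m-1)k_s,\qquad q=\max_s q_s,\qquad K_s=\prod_{j=1}^{k_s}n_{s,j}^{(m-1)/2},\qquad K=\sum_{s\in S}K_s .$$

Throughout, $\|\cdot\|$ is the sup norm, and $C,c>0$ are absolute constants whose values may change.

### 3.2 Simple Kantian equilibrium in policies

A *prescription* at $s$ is a point $x\in X_s=[0,1]^{q_s}$. To follow it, a player in role $j$ tosses $m-1$ private coins with biases $x_{j,1},\dots,x_{j,m-1}$. It plays $a_l$ if coin $l$ is the first head, and $a_m$ if there is no head. Every choice of one mixed action per role arises in this way. The joint law of all the coins is

$$\nu_x=\bigotimes_{j,l}\mathrm{Ber}(x_{j,l})^{\otimes n_{s,j}},$$

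and $\nu_xg$ denotes the expectation of a function $g$ under this law.

A *common policy* $\pi$ maps the history of public states to a prescription. Let $V^i_\pi(s)$ be player $i$'s expected discounted return when everyone follows $\pi$, starting from $s$ with a uniformly random assignment.

**Definition 1.** A common policy $\pi^*$ is an *SKE* if $V^i_{\pi^*}(s)\ge V^i_\pi(s)$ for all $i$, $s$ and common policies $\pi$. An *$\varepsilon$-SKE* is a stationary common policy that satisfies these inequalities up to an additive $\varepsilon$.

### 3.3 Kant-P algorithm

The agents know $S$, the role sizes, the ordered action set and $\gamma$. They have no identifiers and do not know the rewards or transitions. They explore with the following list.

**Lemma 1 (Variance-preserving design).** Let $\zeta\in(0,1)$ and $L=\lceil\ln(10q/\zeta)\rceil$. For each $s$ there is a list $D_s$ of at most $(CL^3)^qK_s$ prescriptions, with real weights $w_y(x)$ for $y\in D_s$ and $x\in X_s$. Both are explicit and independent of the rewards and transitions, and for every $x$:

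- (a) $\sum_y w_y(x)^2=1$;
- (b) $\|\nu_x-\sum_y w_y(x)\nu_y\|_1\le\zeta$;
- (c) if $w_y(x)\ne0$, then $\nu_yg\le e^{2q}\nu_xg+\zeta$ for every $g$ with values in $[0,1]$.

The proof is in Appendix A.1.

**Sampling.** A *restart*, which all agents observe, moves the game to some public state and then deals a new uniform assignment. A visit to $s$ is *fresh* if it comes from a restart or if $s$ has only one role. Thus every visit is fresh in BGN's model. We assume that, with probability 1, every public state has infinitely many fresh visits. Restarting infinitely often from a full-support distribution, as BGN do for shared exploration, ensures this.

During a *sweep*, at each fresh visit to $s$, the agents follow the next unused entry of $D_s$, if there is one. Each records its own reward and the next public state. The sweep ends when all lists are used up. Play on unrecorded steps is arbitrary. The schedule depends only on public information, so the agents stay synchronised without a seed.

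A *$\kappa$-batch* consists of $n=\lceil 8e^{2q}\ell/\kappa^2\rceil$ sweeps, with $\ell$ defined below. From its records $(r_{s,y,v},s'_{s,y,v})_{v\le n}$, an agent forms, for $f:S\to\mathbb R$,

$$\hat r(s,x)=\sum_{y\in D_s}\frac{w_y(x)}n\sum_{v=1}^n r_{s,y,v},\qquad \hat Pf(s,x)=\sum_{y\in D_s}\frac{w_y(x)}n\sum_{v=1}^n f(s'_{s,y,v}).$$

**Parameters.** For $\varepsilon,\delta\in(0,1)$, set

$$\kappa_1=\frac{\varepsilon}{100H^{3/2}},\quad \kappa_2=\frac1{80H},\quad \zeta=\frac{\kappa_1^2}8,\quad J=\lceil4H\rceil,\quad E=1+\Bigl\lceil\log_2\frac H\varepsilon\Bigr\rceil,$$

$$B=\Bigl\lceil\log_2\frac{4NmH^2}\varepsilon\Bigr\rceil,\qquad \ell=\ln\frac{2N|S|\,2^{qB}\,(1+E(J+2))}{\delta}.$$

Let $G_s=\{0,2^{-B},\dots,1-2^{-B}\}^{q_s}$, and let $[x]$ be a point of $G_s$ nearest to $x$. The agents optimise over this fine grid but sample only from $D_s$.

**Algorithm 1: Kant-P$(\varepsilon,\delta)$ for agent $i$.** Each estimate uses the batch just played.

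1. Play a $\kappa_1$-batch and form $\hat r$. Set $U=0$ and $u=H$.
2. Repeat the following *epoch* $E$ times.
   - Play a $\kappa_1$-batch. Set $R=\hat r+\gamma\hat PU$, $\;V_0=U-2u$ and $\xi=u/(20H)$.
   - For $t=0,\dots,J$, play a $\kappa_2$-batch and set
     $$Q_t=R+\gamma\hat P(V_t-U),\qquad V_{t+1}(s)=\max\Bigl\{V_t(s),\ \max_{x\in G_s}Q_t(s,x)-\xi\Bigr\}.$$
     Whenever $V_{t+1}(s)>V_t(s)$, set $\pi(s)$ to a maximiser of $Q_t(s,\cdot)$ on $G_s$.
   - Set $U=V_{J+1}$ and halve $u$.
3. Return the policy $\pi^i=\pi$ and the table $Q^i(s,x)=Q_J(s,[x])$.

## 4 Convergence of Kant-P

Each recorded step is a sample from one single-agent MDP, whose actions are prescriptions. We first identify its optimal policies with the SKEs. We then show that every agent solves it, and that all agents select the same solution.

**The prescription MDP.** Suppose all players follow $x$ at $(s,\rho)$. Let $r(s,x)$ be the average of their expected rewards, and let $P(\cdot\mid s,x)$ be the law of the next public state. Any two assignments differ by a permutation, so by symmetry neither quantity depends on $\rho$. They define an MDP $M$ with action sets $X_s$.

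Write $Pf(s,x)$ and $\mathrm{sd}_f(s,x)$ for the mean and standard deviation of $f$ under $P(\cdot\mid s,x)$. Fixing $s$ and $\rho$ and conditioning on the coins gives

$$r(s,x)=\nu_xg,\qquad Pf(s,x)=\nu_xg_f, \tag{1}$$

where $0\le g\le1$, $\min f\le g_f\le\max f$, and neither function depends on $x$. In particular, $r$ and $Pf$ are polynomials in $x$.

As the sets $X_s$ are compact, the Bellman equation

$$Q^*=r+\gamma PV^*,\qquad V^*(s)=\max_{x\in X_s}Q^*(s,x)$$

has a unique bounded solution. Its greedy policies are optimal among all history-dependent policies (Puterman 1994, Section 6.2).

**Proposition 1 (Existence).** A common policy is an SKE if and only if it is optimal in $M$. In particular, every greedy policy of $Q^*$ is an SKE.

*Proof.* Suppose $\rho$ is uniform and everyone follows $x$. Then the law of $(\rho,\mathbf b)$ is invariant under permutations of the players. All players therefore have the same expected reward, which must be $r(s,x)$. The law of $(s',\rho')$ is also invariant, so $\rho'$ is uniform given $s'$. This last statement is trivial when all states have one role.

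By induction, the assignment is always uniform given the public history. Hence, for every $i$, $V^i_\pi$ equals the value $V_\pi$ of $\pi$ in $M$. ∎

**Lemma 2 (Estimation).** Let $\kappa\le1$ and $\zeta\le\kappa^2/8$, and let $f$ be determined before a $\kappa$-batch starts. For a fixed agent and a fixed $(s,x)$, each of the bounds

$$|\hat r-r|\le\kappa,\qquad |\hat Pf-Pf|\le\kappa\,\mathrm{sd}_f+\kappa^2\|f\|$$

holds at $(s,x)$ with probability at least $1-2e^{-\ell}$.

**Lemma 3 (Accuracy of one run).** With probability at least $1-\delta$, the outputs of Kant-P$(\varepsilon,\delta)$ satisfy $\|Q^i-Q^*\|\le\varepsilon$ and $\|V_{\pi^i}-V^*\|\le\varepsilon$ for every agent $i$.

The proofs are in Appendices A.2 and A.3.

**Selecting among equilibria.** In stage $k=1,2,\dots$, the agents run Kant-P$(2^{-k},2^{-k})$ and obtain tables $Q^i_k$. Exact maximisers of nearly equal tables can be far apart, so the agents break ties with tolerances. Put

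$$\tau_0=2^{1-k},\qquad \tau_l=\frac1{\ln(e+1/\tau_{l-1})}\quad(1\le l\le q).$$

Number the coordinates of $X_s$ from $1$ to $q_s$. Agent $i$ forms the nonempty sets

$$Z_0=\Bigl\{x\in X_s:Q^i_k(s,x)\ge\max_z Q^i_k(s,z)-\tau_0\Bigr\},\qquad Z_l=\Bigl\{x\in Z_{l-1}:x_l\le\inf_{z\in Z_{l-1}}z_l+\tau_l\Bigr\}.$$

Its *greedy prescription* $\pi^i_k(s)$ is any point of $Z_{q_s}$.

**Theorem 1 (Convergence of tables and policies).** In every symmetric Markov game with roles there is a stationary SKE $\pi^*$ such that, with probability 1,

$$\|Q^i_k-Q^*\|\to0\quad\text{and}\quad \pi^i_k(s)\to\pi^*(s)\qquad\text{for all }i\text{ and }s.$$

The agents use neither shared randomness nor the match bit.

*Proof.* By Lemma 3 and the Borel–Cantelli lemma, with probability 1 we have $\|Q^i_k-Q^*\|\le2^{-k}$ for all $i$ and all large $k$. We work on this event and fix $i$ and $s$.

Let $Y_0$ be the set of maximisers of $Q^*(s,\cdot)$. Define recursively

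$$c_l=\min_{x\in Y_{l-1}}x_l,\qquad Y_l=\{x\in Y_{l-1}:x_l=c_l\}.$$

These sets are nonempty, compact and semialgebraic, and $Y_{q_s}$ is a single point $\pi^*(s)$. The policy $\pi^*$ depends only on the game, and it is an SKE by Proposition 1.

We use the Łojasiewicz inequality (Bochnak, Coste and Roy 1998, Corollary 2.6.7) in the following form. If $F\ge0$ is continuous and semialgebraic on a compact semialgebraic set, with nonempty zero set $Y$, then $\mathrm{dist}(x,Y)\le bF(x)^\alpha$ on that set for some $b,\alpha>0$.

We claim that for each $l$ there are $b_l,\alpha_l>0$ such that, for all large $k$,

$$Y_l\subseteq Z_l,\qquad \sup_{x\in Z_l}\mathrm{dist}(x,Y_l)\le b_l\tau_l^{\alpha_l}. \tag{2}$$

For $l=0$, the table error is at most $\tau_0/2$. Hence $Y_0\subseteq Z_0$, and $V^*(s)-Q^*(s,x)\le2\tau_0$ on $Z_0$. The Łojasiewicz inequality for $F=V^*(s)-Q^*(s,\cdot)$ gives (2).

Suppose (2) holds for $l-1$. Since $\tau_{l-1}\to0$ and $\tau_l$ is only logarithmically small in $\tau_{l-1}$, eventually $b_{l-1}\tau_{l-1}^{\alpha_{l-1}}\le\tau_l$. Then $\inf_{z\in Z_{l-1}}z_l\in[c_l-\tau_l,c_l]$. It follows that $Y_l\subseteq Z_l$, and that every $x\in Z_l$ satisfies

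$$F(x):=\mathrm{dist}(x,Y_{l-1})+|x_l-c_l|\le2\tau_l .$$

This $F$ is continuous and semialgebraic, with zero set $Y_l$. The Łojasiewicz inequality gives (2) for $l$.

Taking $l=q_s$ and $k\to\infty$ shows that $\pi^i_k(s)\to\pi^*(s)$. ∎

**Training and deployment.** The agents may record at $s$ only on fresh visits whose index is a perfect square, and follow their latest greedy prescriptions otherwise. The proofs are unchanged, and at most $|S|\sqrt T$ of the first $T$ steps are recorded. The prescriptions actually played then converge to $\pi^*$ outside a set of steps of density zero.

### 4.1 Sample complexity

After one run, each agent holds an $\varepsilon$-SKE, but these may differ. BGN's match bit lets the agents choose one of them, by the classical binary countdown protocol for multiple-access channels.

Each agent writes $\pi^i$ as a string of $B\sum_sq_s$ bits and starts *active*. One step is spent on each position. Active agents whose bit is 1 play $a_2$, and all other agents play $a_1$. An agent writes down 1 if it played $a_2$ or saw a mismatch, and 0 otherwise. An active agent whose own bit differs from the written bit becomes inactive. At the end, each agent adopts the written string.

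**Theorem 2 (Upper bound).** After Kant-P$(\varepsilon,\delta)$ and the agreement protocol, all agents hold the same policy. With probability at least $1-\delta$ it is an $\varepsilon$-SKE. The number of recorded steps and agreement steps is at most

$$\Bigl(C\ln\frac{3qH}{\varepsilon}\Bigr)^{3q+1}\;\frac{KH^3}{\varepsilon^2}\;\ln\frac{N|S|H}{\varepsilon\delta}.$$

*Proof.* Consider one position. If no active agent has bit 1, everyone plays $a_1$ and writes 0. Otherwise, every agent either plays $a_2$ or sees a mismatch, so everyone writes 1. In both cases some agent stays active. The written string is therefore common to all agents and equals some $\pi^i$. Lemma 3 and Proposition 1 give the accuracy claim.

The algorithm plays $1+E$ batches with parameter $\kappa_1$ and $E(J+1)$ with parameter $\kappa_2$. This amounts to $O(e^{2q}\ell EH^3/\varepsilon^2)$ sweeps, each with at most $(CL^3)^qK$ recorded steps. Both $L$ and $E$ are $O(\ln(3qH/\varepsilon))$. Since $m\le q+1$, we also have $\ell\le C^q\ln(N|S|H/(\varepsilon\delta))$. Agreement takes at most $q|S|B$ steps, which the bound absorbs because $K\ge|S|$. ∎

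With a generative model, meaning that play can be restarted at any chosen public state, Theorem 2 bounds the total number of steps. Suppose instead that, from any history, every public state receives a fresh visit within $\tau$ steps with probability at least $1/2$. A sweep then lasts at most $2\tau\max_s|D_s|$ steps in expectation. The bound therefore holds for the expected total time, with $2\tau\max_sK_s$ in place of $K$.

**Corollary 1 (Pure policies).** In BGN's model, allow only deterministic prescriptions. Then Theorem 1 holds with $Q^*$ the limit of Kant-Q and $\pi^*$ a pure SKE. Theorem 2 holds with

$$O\Bigl(\frac{|S|mH^3}{\varepsilon^2}\ln\frac{3H}\varepsilon\,\ln\frac{N|S|mH}{\varepsilon\delta}\Bigr)$$

steps. Neither statement needs a unique optimal action.

*Proof.* Replace $X_s$, $G_s$ and $D_s$ by $\{1,\dots,m\}\subset\mathbb R$, where $x$ stands for everyone playing $a_x$. Take $w_y(x)=\mathbf 1\{y=x\}$, $[x]=x$, $q_s=q=1$ and $B=\lceil\log_2m\rceil$. Properties (a)–(c) of Lemma 1 are immediate, and $M$ is BGN's diagonal MDP. The remaining proofs apply unchanged. ∎

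### 4.2 Lower bound

A *central learner* adaptively chooses triples $(s,\rho,\mathbf b)$, observes all rewards and the next state, and eventually outputs a stationary common policy. It can simulate any decentralised algorithm, with any amount of communication.

**Theorem 3 (Lower bound).** Fix $N$, $m$, a set $S$ with $|S|\ge2$, and any role sizes. Let $\gamma\ge1/2$, $\varepsilon\le H/320$ and $\delta\le1/10$. Suppose a central learner returns an $\varepsilon$-SKE with probability at least $1-\delta$ in every symmetric game with these parameters. Then in some such game its expected number of samples is at least

$$c\,(4m\sqrt q)^{-q}\;\frac{KH^3}{\varepsilon^2}\,\ln\frac1\delta .$$

*Proof.* **Step 1. Disjoint boxes.** Fix $s$. For each role $j$ and each $l<m$, choose a multiple $p_{j,l}$ of $4\sqrt{q/n_{s,j}}$ in $[0,1/m]$. There are at least $(4m\sqrt q)^{-q}K_s$ such vectors $p$. The *box* of $p$ is the set of pairs $(\rho,\mathbf b)$ in which, for all $j$ and $l<m$, the fraction of role $j$ playing $a_l$ differs from $p_{j,l}$ by less than $2\sqrt{q/n_{s,j}}$. The boxes are disjoint and invariant under permutations of the players.

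Let each player in role $j$ play $a_l$ with probability $p_{j,l}$, and $a_m$ with the remaining probability. By Chebyshev's inequality, each of the $q_s$ constraints fails with probability at most $1/(16q)$. So each box has probability at least $0.9$ under some prescription.

If this construction yields only one box, use instead the two boxes "all play $a_1$" and "all play $a_2$". In either case we obtain boxes $\mathcal B_{s,0},\dots,\mathcal B_{s,I_s}$ with

$$I_s\ge\tfrac12(4m\sqrt q)^{-q}K_s .$$

**Step 2. The games.** Make a state $s_0$ with smallest $K_s$ absorbing, with reward 0. At any other state $s$, every player receives 1. The game stays at $s$ with probability $\gamma+\Delta h_s(\rho,\mathbf b)$ and otherwise moves to $s_0$, where

$$\Delta=\frac{80\varepsilon}{H^2}\le\frac1{4H}.$$

The next assignment is uniform. In the *base game*, $h_s$ is the indicator of $\mathcal B_{s,0}$. For $s\ne s_0$ and $1\le v\le I_s$, *game $(s,v)$* differs only in that $h_s=2$ on $\mathcal B_{s,v}$. All these games are symmetric.

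**Step 3. The output distinguishes the games.** Suppose a stationary policy gives $h_s$ mean $\theta$. Its value at $s$ is $1/(1-\gamma(\gamma+\Delta\theta))$. The derivative in $\theta$ is at least

$$\frac{\gamma\Delta}{(1-\gamma^2)^2}\ge\frac{\Delta H^2}8=10\varepsilon .$$

Hence an $\varepsilon$-SKE has $\theta$ within $0.1$ of the largest attainable value.

Let $\mu$ be the probability that the output prescription at $s$ gives to $\mathcal B_{s,0}$. In the base game, a correct output has $\mu=\theta\ge0.8$. In game $(s,v)$, it has $1.7\le\theta\le2-\mu$, so $\mu\le0.3$. Thus the event $\{\mu\ge0.8\}$ has probability at least $1-\delta$ in the base game and at most $\delta$ in game $(s,v)$.

**Step 4. Change of measure.** Let $T_{s,v}$ count the queries at $s$ that lie in $\mathcal B_{s,v}$. Only these queries have different laws in the two games. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, each has divergence

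$$\mathrm{kl}(\gamma,\gamma+2\Delta)\le\frac{4\Delta^2}{(\gamma+2\Delta)(1-\gamma-2\Delta)}\le16H\Delta^2 .$$

For an adaptive sampler with an almost surely finite stopping time, the expected sum of the divergences of its queries is at least the $\mathrm{kl}$ between the two probabilities of any event determined at stopping (Kaufmann, Cappé and Garivier 2016, Lemma 1). Therefore, in the base game,

$$16H\Delta^2\,\mathbb E[T_{s,v}]\ge\mathrm{kl}(1-\delta,\delta)\ge\ln\frac1{2.4\delta}\ge\frac12\ln\frac1\delta .$$

The boxes are disjoint, so we may sum over $s\ne s_0$ and $v$. The theorem follows from $\sum_{s\ne s_0}K_s\ge K/2$ and $H\Delta^2=6400\,\varepsilon^2/H^3$. ∎

## 5 Discussion and Limitations

**The cost of universalising policies.** For bounded $q$, Theorems 2 and 3 show that a state $s$ is as hard to learn as a tabular state with $K_s$ actions. Anonymity and private rewards cost only logarithmic factors. The gap between the bounds grows at least exponentially in $q$, so we do not claim a sharp rate when the number of actions or roles grows.

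**Scope of the equilibrium.** Policies are compared before roles are dealt, because players who already know their roles can disagree about the best policy. The distinction disappears when play starts at a state with one role. Policies may use the public history and the current role, but not arbitrary private histories. At states with several roles, learning relies on restarts.

**Computation and robustness.** The results are statistical, and we report no experiments. Unlike Kant-Q, Kant-P needs to know $N$. Its search over $G_s$ takes time exponential in $q$, in line with Istrate's hardness result. Like Kant-Q, it assumes that every agent runs the algorithm and offers no protection against defectors.

## A Proofs

### A.1 The design

*Proof of Lemma 1.* We first treat one coordinate, with law $\beta_p=\mathrm{Ber}(p)^{\otimes n}$. We construct at most $CL^3\sqrt n$ nodes $y$, and weights $w_y(p)$, such that for every $p\in[0,1]$:

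1. $\sum_yw_y(p)^2=1$;
2. $\|\beta_p-\sum_yw_y(p)\beta_y\|_1\le5e^{-L}$;
3. if $w_y(p)\ne0$, then $\beta_y(\beta_y/\beta_p>e^2)\le e^{-L}$.

By exchanging heads and tails, it suffices to treat $p\le1/2$.

**Step 1. Cells.** The first cell is $[0,e^{-L}/n]$. Each later cell starts at the right endpoint $a$ of the previous one and has length

$$h=\min\Bigl\{\frac a{2L},\ \sqrt{\frac a{8nL}}\Bigr\},$$

except that the last cell is cut off at $1/2$.

While $a\le L/(2n)$, each full cell multiplies $a$ by $1+1/(2L)$, so there are $O(L^2)$ such cells. Afterwards, each full cell increases $\sqrt a$ by at least $h/(3\sqrt a)=1/(3\sqrt{8nL})$, so there are $O(\sqrt{nL})$ more. Each cell will have at most $2L+1$ nodes, which gives the stated count. Assign each $p$ to one cell containing it, and give weight zero to the nodes of all other cells.

In the first cell, use the single node $0$ with weight 1. Here $(1-p)^n\ge1-e^{-L}$, which gives properties 1–3.

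**Step 2. Nodes and weights.** In any other cell $[a,a+h]$, write $p(\phi)=a+\frac h2(1+\cos\phi)$. The nodes, listed with repetitions, are $p(\phi_v)$, where $\phi_v=2\pi v/(2L+1)$ and $0\le v\le2L$. For $p=p(\phi)$ with $\phi\in[0,\pi]$, use the real weights

$$w_v=\frac1{2L+1}\sum_{|j|\le L}e^{\mathrm ij(\phi-\phi_v)}.$$

Orthogonality of the characters modulo $2L+1$ gives $\sum_vw_v^2=1$, which is property 1. It also gives, for every integer $j$,

$$\sum_vw_ve^{\mathrm ij\phi_v}=e^{\mathrm ij'\phi},\qquad\text{where } j'\equiv j \pmod{2L+1},\quad |j'|\le L. \tag{3}$$

**Step 3. Interpolation error.** The map $\phi\mapsto\beta_{p(\phi)}$ is a vector-valued trigonometric polynomial $\sum_jF_je^{\mathrm ij\phi}$.

If $|\mathrm{Im}\,\phi|=1$, then $|\cos\phi|<2$, so $z=p(\phi)$ lies within $h$ of the cell's centre. Hence $\mathrm{Re}\,z\ge a/2$, $\;1-\mathrm{Re}\,z\ge a/2$ and $|\mathrm{Im}\,z|\le h$. Apply the inequality $|z|\le\mathrm{Re}\,z+(\mathrm{Im}\,z)^2/(2\,\mathrm{Re}\,z)$ to both $z$ and $1-z$. This gives

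$$\|\beta_z\|_1=(|z|+|1-z|)^n\le\Bigl(1+\frac{2h^2}a\Bigr)^n\le e^{1/(4L)}\le2 .$$

Shifting the contour in the integral for $F_j$ now yields $\|F_j\|_1\le2e^{-|j|}$. By (3), frequencies $|j|\le L$ are reproduced exactly, and each other frequency contributes an error of at most $2\|F_j\|_1$. The total is at most $8e^{-L}/(e-1)\le5e^{-L}$, which is property 2.

**Step 4. Likelihood ratios.** For $p$ and $y$ in the cell, put $t_1=(y-p)/p$ and $t_0=(p-y)/(1-p)$. Both have absolute value at most $h/a\le1/(2L)$. For such $t$,

$$(1+t)^{L+1}\le e^{(L+1)t}\le1+(L+1)t+4L^2t^2 .$$

Moreover, $pt_1+(1-p)t_0=0$ and $pt_1^2+(1-p)t_0^2\le2h^2/a$. Therefore

$$\mathbb E_{\beta_y}\bigl[(\beta_y/\beta_p)^L\bigr]=\bigl(p(1+t_1)^{L+1}+(1-p)(1+t_0)^{L+1}\bigr)^n\le e^{8nL^2h^2/a}\le e^L .$$

Markov's inequality gives property 3.

**Step 5. Products.** Let $D_s$ be the product of the $q_s$ one-dimensional lists, and multiply the weights. The size bound and (a) are immediate. Expanding the tensor product bounds the error in (b) by

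$$(1+5e^{-L})^q-1\le e^{\zeta/2}-1\le\zeta .$$

If $w_y(x)\ne0$, property 3 and a union bound show that $\nu_y\le e^{2q}\nu_x$ outside a set of $\nu_y$-probability at most $qe^{-L}\le\zeta$. This gives (c). ∎

### A.2 Estimation

*Proof of Lemma 2.* Condition on the history at the start of the batch, and abbreviate $w_y=w_y(x)$. The prescriptions recorded at $s$ come in a fixed order.

Consider a recorded step with prescription $y$, and condition on the past before its assignment is dealt. The assignment is uniform, so the agent's reward has mean $r(s,y)$, as in the proof of Proposition 1. The next public state has law $P(\cdot\mid s,y)$.

**Rewards.** The centred terms of $\hat r(s,x)$ are martingale differences bounded by $|w_y|/n$. By Lemma 1(a), the squares of these bounds sum to $1/n$. The Azuma–Hoeffding inequality bounds the deviation by $\sqrt{2\ell/n}\le\kappa/2$, except with probability $2e^{-\ell}$. By (1) and Lemma 1(b), the bias is at most $\zeta\le\kappa/2$.

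**Transitions.** We may assume $f\ne0$. The recorded next states have deterministic conditional laws, so they are independent. Apply (1) and Lemma 1(c) to the function $(f-Pf(s,x))^2/(4\|f\|^2)$, which takes values in $[0,1]$. Whenever $w_y\ne0$, this gives

$$\mathrm{sd}_f(s,y)^2\le e^{2q}\,\mathrm{sd}_f(s,x)^2+4\zeta\|f\|^2 .$$

By Lemma 1(a), the variance of $\hat Pf(s,x)$ is therefore at most

$$W=\frac{e^{2q}\,\mathrm{sd}_f(s,x)^2+4\zeta\|f\|^2}n,$$

and each centred term is bounded by $2\|f\|/n$. The bias is at most $\zeta\|f\|$ by Lemma 1(b). By Bernstein's inequality, except with probability $2e^{-\ell}$, the error is at most

$$\sqrt{2W\ell}+\frac{4\|f\|\ell}{3n}+\zeta\|f\|\le\frac\kappa2\,\mathrm{sd}_f(s,x)+\Bigl(\frac1{\sqrt8}+\frac16+\frac18\Bigr)\kappa^2\|f\| .$$

The last bracket is less than 1. ∎

### A.3 Accuracy of one run

*Proof of Lemma 3.* Each agent uses each batch either for $\hat r$ or for one function determined before that batch. By the choice of $\ell$, with probability at least $1-\delta$, the bounds of Lemma 2 hold for all agents, batches, states and grid points. We work on this event and fix an agent.

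**Step 1. Rounding.** Coupling the $N(m-1)$ coins shows that $\nu_x$ and $\nu_{[x]}$ are within $Nm2^{-B}\le\varepsilon/(4H^2)$ in total variation. By (1), $Q^*(s,x)$ is the $\nu_x$-mean of a function with values in $[0,H]$. Hence

$$|Q^*(s,x)-Q^*(s,[x])|\le\frac\varepsilon{4H}. \tag{4}$$

Let $V^\circ$ be the optimal value of $M$ with actions restricted to the grids. Rounding an optimal policy and using (4) gives $0\le V^*-V^\circ\le\varepsilon/4$. From now on, all policies are stationary and grid-valued.

We show by induction that each epoch starts with $\|U-V^\circ\|\le u$. This holds initially. In every epoch $\varepsilon/2<u\le H$, so the induction hypothesis also gives $\|U\|\le2H$.

**Step 2. Total variance.** Fix a policy $\pi$, with transition matrix $P_\pi$ and value $V=V_\pi$. Since $0\le V\le H$ and $V\le1+P_\pi V$, we have $V^2-(P_\pi V)^2\le2H$ pointwise. Evaluating $\mathrm{sd}_V$ along $\pi$,

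$$\mathrm{sd}_V^2\le P_\pi V^2-V^2+2H\le3H-(I-\gamma P_\pi)V^2 .$$

Thus $(I-\gamma P_\pi)^{-1}\mathrm{sd}_V^2\le3H^2$. The matrix $(I-\gamma P_\pi)^{-1}/H$ is stochastic, so Jensen's inequality gives

$$(I-\gamma P_\pi)^{-1}\mathrm{sd}_V\le2H^{3/2}. \tag{5}$$

**Step 3. A perturbed MDP.** Put $d=R-r-\gamma PU$. Lemma 2 and $2H\kappa_1\le1$ give

$$|d|\le\kappa_1(\mathrm{sd}_U+2). \tag{6}$$

Consider the grid MDP with rewards $r+d$ and the true transitions. Write $\tilde V_\pi$ for its policy values, $\tilde V$ for its optimal value and $\tilde T$ for its Bellman optimality operator.

Let $\eta_\pi=\|V^\circ-V_\pi\|$. We have $\tilde V_\pi-V_\pi=(I-\gamma P_\pi)^{-1}d_\pi$, where $d_\pi(s)=d(s,\pi(s))$. We also have $\mathrm{sd}_U\le\mathrm{sd}_{V_\pi}+u+\eta_\pi$. By (5), (6) and $\varepsilon\le\min\{1,2u\}$,

$$\|\tilde V_\pi-V_\pi\|\le\frac\varepsilon{100}(4+u+\eta_\pi)\le0.09u+0.01\eta_\pi \tag{7}$$

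for every $\pi$ simultaneously.

Applying (7) to a policy with value $V^\circ$ gives $\tilde V\ge V^\circ-0.09u$. If $\tilde V_\pi\ge\tilde V-0.2u$, then (7) gives $\eta_\pi\le0.38u+0.01\eta_\pi$. Therefore

$$\tilde V_\pi\ge\tilde V-0.2u\quad\Longrightarrow\quad\eta_\pi\le0.4u. \tag{8}$$

Applying (7) and (8) to an optimal policy of the perturbed MDP gives $\tilde V\le V^\circ+0.094u$. Hence $\|\tilde V-V^\circ\|\le0.1u$.

**Step 4. The inner loop.** By Step 3, $0.9u\le\tilde V-V_0\le3.1u$. Suppose $V_0\le V_t\le\tilde V$. Then $\|V_t-U\|\le2u$, and Lemma 2 gives

$$|Q_t-(r+d+\gamma PV_t)|\le4\kappa_2u=\xi. \tag{9}$$

Consequently,

$$\tilde TV_t-2\xi\le V_{t+1}\le\max\{V_t,\tilde TV_t\}\le\tilde V .$$

As $V_{t+1}\ge V_t$, the hypothesis $V_0\le V_t\le\tilde V$ holds for all $t$. The same display gives $\|\tilde V-V_{t+1}\|\le\gamma\|\tilde V-V_t\|+2\xi$. For $t\in\{J,J+1\}$ we obtain

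$$\|\tilde V-V_t\|\le3.1e^{-4}u+2H\xi\le0.2u,\qquad\|V_t-V^\circ\|\le0.3u. \tag{10}$$

The next epoch therefore starts with error at most $u/2$, which completes the induction.

**Step 5. The policy.** By (10), $V_{J+1}>V_0$ at every state, so every $\pi(s)$ was set during the epoch. If it was last set at iteration $t$, then (9) and $V_t\le V_{J+1}$ give

$$V_{J+1}(s)=Q_t(s,\pi(s))-\xi\le(r+d+\gamma PV_{J+1})(s,\pi(s)).$$

Iterating this inequality yields $\tilde V_\pi\ge V_{J+1}\ge\tilde V-0.2u$. By (8), $\eta_\pi\le0.4u$. In the last epoch $u\le\varepsilon$, so $\|V^*-V_\pi\|\le\varepsilon/4+0.4\varepsilon\le\varepsilon$.

**Step 6. The table.** By (6), $|d|\le4H\kappa_1\le0.04\varepsilon$. In the last epoch, (9), (10) and Step 1 give, on the grid,

$$|Q_J-Q^*|\le\xi+|d|+\|V_J-V^*\|\le(0.05+0.04+0.3+0.25)\,\varepsilon .$$

Adding the rounding error (4) gives $\|Q^i-Q^*\|\le\varepsilon$. ∎
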